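# A polynomial iteration bound for the variable-penalty alternating directions method on monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the alternating directions method can be made by varying its penalty matrix. The problem is an inclusion with two monotone operators coupled by $m$ linear constraints. We assume that a primal-dual solution lies within a known distance $R$ of the start, and that the subproblems are solved exactly. We construct a deterministic rule for choosing positive definite, not necessarily symmetric, penalty matrices. Under this rule some iterate has primal and dual residuals at most $\varepsilon$ within $O(m^8\log^2(2m)\log(2R/\varepsilon))$ iterations. No strong monotonicity, Lipschitz continuity, error bound or separability is assumed, and the iterates are never averaged, reset or rejected. Symmetric matrices suffice once $2m$ dummy constraints are appended. For convex minimization they suffice without dummy constraints, with $m^{12}$ in place of $m^8$ and a rule that also reads objective values. The bounds count iterations only, and their absolute constants are very large.

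**Keywords:** alternating direction methods, Douglas–Rachford splitting, monotone operators, variable penalty, iteration complexity.

## 1 Introduction

We consider the alternating directions method (ADI, also called ADMM) for finding $x,z,y$ such that

$$0\in T_1(x)+A^Ty,\qquad 0\in T_2(z)-B^Ty,\qquad Ax+d=Bz. \tag{1}$$

Here $T_1,T_2$ are set-valued monotone operators on finite-dimensional spaces, and $A,B$ have $m$ rows. This format includes monotone variational inequalities and convex-concave saddlepoint problems. In the *convex case*, $T_i=\partial G_i$ for closed proper convex $G_i$. Then (1) describes the Lagrangian saddlepoints for minimizing $G_1(x)+G_2(z)$ subject to $Ax+d=Bz$.

The method starts from an arbitrary $(z^0,y^0)$.

**Assumption 1.1** *Problem (1) has a solution $(x^*,z^*,y^*)$, and a number $R\ge\|(Bz^0-Bz^*,\,y^0-y^*)\|$ is known.*

Write $u^t=Ax^t+d$ and $v^t=Bz^t$. Iteration $t$ takes a symmetric positive definite (spd) matrix $H^t$ and a skew matrix $F^t$. It computes first $x^t$ and then $z^t$ from

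$$0\in T_1(x^t)+A^Tq^t,\qquad q^t=y^{t-1}+(H^t+F^t)(u^t-v^{t-1}), \tag{2}$$

$$0\in T_2(z^t)-B^Ty^t,\qquad y^t=y^{t-1}+H^t(u^t-v^t)+F^t(v^t-v^{t-1}). \tag{3}$$

In the convex case with $F^t=0$, this is the variable-penalty method of Kontogiorgis and Meyer [13]. The one difference is that, as in [10], the multiplier itself rather than its scaled form is retained when the penalty changes.

For $A=B=I$ and $d=0$, the iteration is Douglas–Rachford splitting [15] in the metric $H^t$, applied to $(T_1+F^t)+(T_2-F^t)$. Thus the skew part of the penalty moves a linear term from one operator to the other. Nonsymmetric matrices also occur in other splitting schemes [14].

**Assumption 1.2** *Problems (2) and (3) are solvable at every iteration, and are solved exactly.*

Solvability is automatic if $A=B=I$ and the operators are maximal. Progress is measured by the residuals $r^t=u^t-v^t$ and $s^t=q^t-y^t$. The triple $(x^t,z^t,y^t)$ satisfies the first condition in (1) up to $A^Ts^t$, the second exactly, and the third up to $r^t$. These are the quantities in the customary stopping test [1].

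For a fixed penalty the residuals are $O(t^{-1/2})$ [11], and convergence is in general sublinear [4]. Linear rates are known under strong monotonicity with Lipschitz continuity, or under error bounds [15, 8, 12]. They deteriorate with the constants in those hypotheses.

Kontogiorgis and Meyer proved convergence for penalty matrices that are bounded below and ultimately nonincreasing. In their experiments a varying penalty could beat the best fixed scalar one, and they proposed studying the benefit of general spd matrices. Later convergence results typically require summable variation [10, 16, 21]. Sublinear variation of a scalar penalty is allowed in [20], assuming bounded iterates.

Very fast convergence with adaptive diagonal penalties has been observed on quadratic programs [19], and proved for a class of strongly convex ones [22]. In [23] a matrix applied outside the subproblems is learned online, under a smoothness hypothesis. We know of no published penalty rule with an iteration bound polynomial in $m$ and $\log(1/\varepsilon)$ on all problems (1). We construct one here.

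Cutting-plane methods achieve bounds of this type for monotone problems [18], but they choose their query points freely and return weighted averages. Our result concerns the iteration (2)–(3) itself. Each subproblem is anchored at the previous iterate, and the output is an actual iterate.

The closest precedents in spirit are the rescaling algorithms that make the perceptron and related methods polynomial [5, 3]. We also use the geometry of monotone graphs due to Minty [17], the separating hyperplanes of Eckstein and Svaiter [6], and the accuracy certificates of [18].

Section 2 states and proves the theorem. Section 3 shows on small examples why the penalty needs so much freedom. Section 4 gives corollaries on symmetric penalties, objective values and the rate of convergence. Section 5 lists limitations and open questions.

## 2 The convergence theorem

**Theorem 2.1** *Let assumptions 1.1 and 1.2 hold, and let $0<\varepsilon\le R$. There is a deterministic rule that chooses $H^t,F^t$ from $m,R,\varepsilon$ and the earlier vectors $u,q,v,y$, with the following property. For an absolute constant $C$ and some*

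$$t\le C\,m^8\log^2(2m)\log(2R/\varepsilon),$$

*(i) $\|r^t\|^2+\|s^t\|^2\le\varepsilon^2$, and*

*(ii) $\|(v^t-Bz^*,\,y^t-y^*)\|\le CR\,(R/\varepsilon)^{1/2}$.*

*In the convex case there is also such a rule with $F^t=0$ for all $t$. It reads in addition the values of $G_1,G_2$ at the earlier iterates, and its bound has $m^{12}$ in place of $m^8$.*

We construct the *general rule* and the *convex rule* together. Put $k=1$ for the first, $k=2$ for the second, and $p(m)=m^{4k+4}\log^2(2m)$.

Lemmas 2.2–2.5 are preparatory. The main step is lemma 2.6. If the residual refuses to decrease, the iterates drift at an almost constant velocity. A small tilt of the penalty then turns this drift into a deep cut at a prescribed distant point, while the iterates hardly move. Lemma 2.7 uses these cuts to find a penalty in whose norm the solution is much closer. Repeating this gives an accurate approximate solution, which need not be an iterate (lemma 2.8). Lemma 2.9 uses it to produce an iterate with small residual.

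**Notation.** Points of $\mathbb R^{2m}$ have two blocks, $w=(w_u,w_y)$. Let $S$ be the matrix that swaps the blocks, and put

$$[w,w']=w^TSw',\qquad Q(w)=\tfrac12[w,w]=w_u^Tw_y .$$

Define

$$\mathcal A=\{(Ax+d,y): -A^Ty\in T_1(x)\},\qquad \mathcal B=\{(Bz,y): B^Ty\in T_2(z)\}.$$

Monotonicity says that $Q(a-a')\le0$ on $\mathcal A$ and $Q(b-b')\ge0$ on $\mathcal B$. The point $w^*=(Bz^*,y^*)$ lies in both sets. For $t\ge1$ we have $a_t=(u^t,q^t)\in\mathcal A$ and $b_t=(v^t,y^t)\in\mathcal B$. We call $b_t$ the *state* and $g_t=a_t-b_t=(r^t,s^t)$ the *residual*.

A *metric* is an spd matrix $M$ of order $2m$ with $MSM=S$. Then $SM$ is an involution, self-adjoint for $\langle w,w'\rangle_M=w^TMw'$. Let $V^\pm$ be its eigenspaces, and let $w^\pm$ be the corresponding components of $w$. We have

$$[w,w']=\langle w^+,w'^+\rangle_M-\langle w^-,w'^-\rangle_M .$$

Since $Q$ has signature $(m,m)$, the space $V^+$ is the graph of a matrix $H+F$ with $H$ spd and $F$ skew. Its complement $V^-$ is the graph of $F-H$. An *iteration with metric $M$* is (2)–(3) with this $H$ and $F$. The formulas for $q^t$ and $y^t$ then say exactly that

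$$a_t-b_{t-1}\in V^+,\qquad b_t-\tfrac12(a_t+b_{t-1})\in V^- . \tag{4}$$

A block diagonal metric equals $\operatorname{diag}(H,H^{-1})$ and has $F=0$. The convex rule will use only such metrics.

Because $M^{-1}=SMS$, the relation $M'\preceq\kappa M$ between metrics implies $M\preceq\kappa M'$. We then call them *$\kappa$-close*. The change of coordinates $w\mapsto M^{1/2}w$ preserves $[\cdot,\cdot]$, the class of metrics and (4). It also preserves the blocks if $M$ is block diagonal. We may therefore take any given metric to be $I$.

**Lemma 2.2**

*(i) Let $[\xi,\xi]\ne0$, and take components for the metric $I$. There is a block diagonal metric for which $\xi\in V^+$ or $\xi\in V^-$, according to the sign of $[\xi,\xi]$. It is $\kappa$-close to $I$, where*

$$\kappa=\frac{\|\xi^+\|+\|\xi^-\|}{\bigl|\|\xi^+\|-\|\xi^-\|\bigr|}\le\frac{2\|\xi\|^2}{|[\xi,\xi]|}.$$

*(ii) For spd $\Sigma$ there is a metric $M\preceq\|\Sigma^{1/2}S\Sigma^{1/2}\|\,\Sigma^{-1}$. It is block diagonal if $\Sigma$ is.*

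*(iii) Clipping the eigenvalues of a metric $M$ to $[1/\kappa,\kappa]$ gives a metric $M'\preceq M+I/\kappa$. It is block diagonal if $M$ is.*

**Proof:** (i) Write $\xi^+=(\alpha,\alpha)$ and $\xi^-=(\beta,-\beta)$. Let $U$ be a nonnegative multiple of a symmetric orthogonal matrix that maps the longer of $\alpha,\beta$ to the shorter. Then $H=(I-U)(I+U)^{-1}$ satisfies $H(\alpha+\beta)=\pm(\alpha-\beta)$, and its eigenvalues lie in $[1/\kappa,\kappa]$.

(ii) With $T=\Sigma^{1/2}S\Sigma^{1/2}$, take $M=\Sigma^{-1/2}|T|\Sigma^{-1/2}$. Since $S=S^{-1}=\Sigma^{1/2}T^{-1}\Sigma^{1/2}$, we get $MSM=S$.

(iii) Clipping commutes with inversion and with conjugation by $S$, so $SM'S=M'^{-1}$. The inequality holds eigenvalue by eigenvalue. ∎

For $i,j\ge1$ define the affine function

$$\psi_{ij}(w)=Q(a_i-w)-Q(b_j-w).$$

The next lemma restates the standard estimates for one iteration.

**Lemma 2.3** *Take norms and components in the metric of iteration $t$. Then*

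$$a_t=b_{t-1}+2g_t^+,\qquad b_t=b_{t-1}+g_t^+-g_t^-, \tag{5}$$

$$\|b_t-w\|^2=\|b_{t-1}-w\|^2-2\|g_t^+\|^2+2\psi_{tt}(w)\quad\text{for all }w. \tag{6}$$

*For $t\ge2$ we have $[g_t,g_t]\ge0$, hence $2\|g_t^+\|^2\ge\|g_t\|^2$, and*

$$\|g_t\|^2+[g_t,g_t]+2\|g_t^+-g_{t-1}^+\|^2\le\|g_{t-1}\|^2 . \tag{7}$$

**Proof:** Equation (5) restates (4), and (6) follows from (5) by expansion. By (5), $Q(g_t)=Q(b_t-b_{t-1})\ge0$.

Next, $a_t-a_{t-1}=2g_t^+-g_{t-1}$, so $\|2g_t^+-g_{t-1}^+\|\le\|g_{t-1}^-\|$. The left side of (7) equals $\|2g_t^+-g_{t-1}^+\|^2+\|g_{t-1}^+\|^2$, which proves (7). ∎

In particular, for $t\ge2$ and every metric $M$,

$$-\psi_{tt}(w)=[g_t,w-b_t]-Q(g_t)\le\|g_t\|_M\|w-b_t\|_M . \tag{8}$$

We measure approximate membership in $\mathcal A$ and $\mathcal B$ by convex functions, as in [7, 2].

**Lemma 2.4** *There are extended-real valued convex functions $\varphi_{\mathcal A},\varphi_{\mathcal B}$ such that $e_{\mathcal A}=\varphi_{\mathcal A}+Q$ and $e_{\mathcal B}=\varphi_{\mathcal B}-Q$ are nonnegative and vanish on $\mathcal A$ and $\mathcal B$, respectively. Moreover:*

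*(i) $Q(w-a)\le e_{\mathcal A}(w)$ for $a\in\mathcal A$, and $Q(w-b)\ge-e_{\mathcal B}(w)$ for $b\in\mathcal B$.*

*(ii) If $b\in\mathcal B$ and $w'$ lies on the segment from $w$ to $b$, then $e_{\mathcal B}(w')\le e_{\mathcal B}(w)+|Q(b-w)|$. For the convex rule, it suffices that each block of $w'$ lie between the corresponding blocks of $w$ and $b$. The same holds for $\mathcal A$.*

**Proof:** We treat $\mathcal B$. For $\mathcal A$, change the sign of the second block.

For the general rule, let $\varphi_{\mathcal B}(w)$ be the infimum of $\sum\beta_iQ(b^i)$ over representations $w=\sum\beta_ib^i$ as a convex combination of points of $\mathcal B$. For each representation and each $b\in\mathcal B$,

$$\sum_i\beta_iQ(b^i)-Q(w)=\tfrac12\sum_{i,j}\beta_i\beta_jQ(b^i-b^j)=\sum_i\beta_iQ(b^i-b)-Q(w-b).$$

This gives nonnegativity, vanishing on $\mathcal B$, and (i). Part (ii) follows from the convexity of $\varphi_{\mathcal B}$, since $Q$ deviates from its linear interpolant on the segment by at most $|Q(b-w)|/4$.

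For the convex rule, let $f_2(v)=\inf\{G_2(z):Bz=v\}$ and $\varphi_{\mathcal B}(w)=f_2(w_u)+f_2^*(w_y)$. Since $b_y\in\partial f_2(b_u)$ on $\mathcal B$, the Fenchel and subgradient inequalities give nonnegativity, vanishing and (i).

The function $e_{\mathcal B}$ is now convex in each block separately, so (ii) need only be checked at four corners. The values at $(w_u,b_y)$ and $(b_u,w_y)$ are nonnegative and add up to $e_{\mathcal B}(w)+Q(b-w)$. ∎

A *cut* with *points* $\bar a,\bar b$ is an affine function

$$\psi(w)=[\bar b-\bar a,w]-\phi,\qquad\text{where }\phi\ge\varphi_{\mathcal A}(\bar a)+\varphi_{\mathcal B}(\bar b).$$

By lemma 2.4(i), every cut has $\psi(w^*)\le0$. Each $\psi_{ij}$ is a cut, and so is any convex combination of cuts.

For the convex rule, let $f_1(u)=\inf\{G_1(x):Ax+d=u\}$. Then $\psi_{ij}$ splits into a primal and a dual part:

$$\psi_{ij}(w)=\bigl\{(y^j-q^i)^Tw_u-f_1^*(-q^i)-f_2^*(y^j)\bigr\}+\bigl\{(v^j-u^i)^Tw_y-f_1(u^i)-f_2(v^j)\bigr\}.$$

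Both parts can be computed from the iterates and the values $G_1(x^i),G_2(z^j)$. Given two convex combinations of such cuts, the primal part of one plus the dual part of the other is again a cut. We call it a *crossed cut*.

We quote the shallow-cut form of the ellipsoid lemma. For an ellipsoid $E\subset\mathbb R^{2m}$, let $E'$ denote $E$ shrunk about its center by the factor $1/(4m)$.

**Lemma 2.5** [9, section 3.3] *If a half-space does not contain $E'$, then its intersection with $E$ lies in an explicitly given ellipsoid of volume at most $e^{-1/(40m)}\operatorname{vol}E$.*

From now on at least two iterations have been performed. Unsubscripted $a,b,g$ denote the current points and residual.

**Lemma 2.6** *There are absolute constants $c_0,\lambda\in(0,1)$, $C_0\ge1$ and $N$ with the following property. Let $0<\sigma\le1$, and let $w$ satisfy*

$$\|w-b\|\le8,\qquad |[w-b,w-b]|\ge\sigma^2,\qquad \|g\|\le c_0\sigma^2 .$$

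*The method can be continued, with block diagonal metrics, in trials of $N+1$ iterations until a trial succeeds or the residual vanishes, so that:*

*(i) The state stays within $C_0\sigma^{-2}\|g\|$ of $b$. After $f$ failed trials, the residuals have norm at most $C_0\sigma^{-2}(1-\lambda)^f\|g\|$.*

*(ii) A successful trial yields a convex combination $\psi$ of cuts $\psi_{ij}$ with $\psi(w)>c_0\sigma^2\|\nabla\psi\|$.*

**Proof:** We take $N$ large, $\lambda=N^{-5}$, and then $c_0$ small. Constants in $O(\cdot)$ do not depend on $N$.

By lemma 2.2(i) there is a metric in which $\xi=w-b$ lies in $V^+$ or $V^-$. Its norm there is $\varrho=|[\xi,\xi]|^{1/2}\ge\sigma$. Change coordinates so that this metric is $I$. Norms change by a factor of at most $12/\sigma$, so now $\|g\|\le12c_0\varrho$. The vectors $b$ and $\xi$ stay fixed through all the trials.

*A trial.* Give the current iterate the index $0$, and put $\delta=\|g_0\|$. Let $h$ be the component of $g_0$ in the eigenspace that does not contain $\xi$. Put

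$$\xi'=\xi+(\lambda\varrho/\delta)\,Sh .$$

Lemma 2.2(i) gives a metric $M'$, $\frac{1+\lambda}{1-\lambda}$-close to $I$, in which $\xi'$ lies in the eigenspace of the same sign as $\xi$. Perform $N+1$ iterations with $M'$. The trial *fails* if $\|g_{N+1}\|\le(1-\lambda)\delta$.

By (5) and (7), all steps and residuals in the trial have norm at most $2\delta$. Over all trials the state therefore stays within $2(N+1)\|g\|/\lambda$ of $b$. This proves (i). For small $c_0$ this distance is at most $\lambda\varrho/24$.

*A successful trial has nearly constant residual.* In this paragraph norms and components refer to $M'$. Success and (7) give $\|g_t\|=(1+O(\lambda))\delta$ for $0\le t\le N+1$. For $t\ge1$ they also give

$$0\le[g_t,g_t]=O(\lambda)\delta^2,\qquad \|g_t^+-g_{t-1}^+\|=O(\lambda^{1/2})\delta .$$

Hence $\|g_t^\pm\|=(1+O(\lambda^{1/2}))\,\delta/\sqrt2$ for $0\le t\le N+1$. By (5), for $1\le t\le N$,

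$$a_{t+1}-a_{t-1}=(2g_{t+1}^++g_t^+-g_{t-1}^+)-(g_t^-+g_{t-1}^-).$$

Since $Q(a_{t+1}-a_{t-1})\le0$, we get $\|g_t^-+g_{t-1}^-\|\ge(1-O(\lambda^{1/2}))\sqrt2\,\delta$. The parallelogram law then gives $\|g_t^--g_{t-1}^-\|=O(\lambda^{1/4})\delta$. Summing over $t$,

$$\|g_t^\pm-g_0^\pm\|=O(N\lambda^{1/4})\delta=O(N^{-1/4})\delta\qquad(t\le N).$$

*The cut.* Return to the metric $I$. Let $h_t$ be the $M'$-component of $g_t$ in the eigenspace that does not contain $\xi'$. The projections for $M'$ and $I$ differ by $O(\lambda)$. So $h_t^Th\ge\delta^2/3$ for $1\le t\le N$ when $N$ is large. Since $[h_t,\xi']=0$ and $\|h_t\|\le2\delta$,

$$[h_t,b_{t-1}-w]=[h_t,\xi'-\xi]+[h_t,b_{t-1}-b]\ge\frac{\lambda\varrho\delta}{3}-\frac{\lambda\varrho\delta}{12}=\frac{\lambda\varrho\delta}{4}. \tag{9}$$

Suppose that $\xi\in V^-$, so that $h_t=g_t^+$. Take $\psi=\psi_{10}$. By (5) and (9),

$$\psi(w)=2[h_1,b_0-w]+4Q(h_1)\ge\lambda\varrho\delta/2,\qquad\|\nabla\psi\|\le4\delta .$$

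Suppose instead that $\xi\in V^+$, so that $h_t=g_t^-$. By (5),

$$\chi_t(w):=Q(a_t-w)-2Q(b_t-w)+Q(b_{t-1}-w)=2[h_t,b_{t-1}-w]+\|g_t\|_{M'}^2 .$$

The functions $\chi_t$ need not be cuts, but they telescope. Let $\omega_0=2^{-N}$ and $\omega_t=2^{t-N-1}$ for $1\le t\le N$. These weights add up to one, and

$$\psi:=\sum_{t=0}^N\omega_t\psi_{tN}=2^{-N}\psi_{00}+\sum_{t=1}^N\omega_t\chi_t .$$

Again $\|\nabla\psi\|\le4\delta$. By (8) and (9), $\psi(w)\ge\lambda\varrho\delta/4-2^{1-N}\varrho\delta\ge\lambda\varrho\delta/8$ for large $N$.

In both cases $\psi(w)$ is positive and at least $\lambda\varrho\|\nabla\psi\|/32$. Returning to the original coordinates gives (ii) for $c_0<\lambda/384$. ∎

We now fix a compact convex set $\Omega$ containing $w^*$. We record every cut $\psi_{tt}$, and every cut used below to update an ellipsoid. Let $\mathcal K$ be the set of points of $\Omega$ at which all cuts recorded so far are nonpositive. It shrinks with time and always contains $w^*$.

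Let $\Lambda=2^{500}$. From here on, constants in $O(\cdot)$ may depend on $\Lambda$ and on the constants of lemma 2.6.

**Lemma 2.7** *Suppose that $\|w-b\|_M\le R'$ for all $w\in\mathcal K$. The method can be continued for a phase with the following properties.*

*(i) Throughout the phase, $\|w-b\|_M\le2R'$ on $\mathcal K$, and new residuals satisfy $\|g\|_M\le2R'$.*

*(ii) The phase consists of $O(p(m))$ iterations with $M$, and $O(m^2\log(2m))$ calls of lemma 2.6 with $\sigma=1/(34\Lambda m)$.*

*(iii) If every call ends in success, the phase yields a metric $M'$ that is $O(m^4)$-close to $M$ and satisfies $\|w-b\|_{M'}\le R'/(2\Lambda)$ on $\mathcal K$.*

*For the convex rule, all metrics are block diagonal if $M$ is.*

**Proof:** By a change of coordinates and scale, assume that $M=I$ and $R'=1$. Put

$$\mu=c_0\sigma^2/2,\qquad K=1+\lceil80m^2\log(2/\mu)\rceil,\qquad \eta=c_1\sigma^{2k}/K,$$

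where $c_1>0$ is small in terms of $c_0$ and $C_0$. Let $b^\circ$ be the state at the start of the phase. We maintain an ellipsoid $E$ that contains the $\mu$-neighborhood of $\mathcal K$. Initially $E$ is the ball of radius $2$ about $b^\circ$.

Each pass first iterates with $I$ until $\|g\|\le\eta$. It then performs the first of the following steps that applies.

**(a)** If $E'$ has a point farther than $2$ from $b^\circ$, separate this point from the initial ball by a half-space.

**(b)** If some $w\in E'$ has $|[w-b,w-b]|\ge\sigma^2$, call lemma 2.6 at $w$. Use the half-space $\{\psi\le\mu\|\nabla\psi\|\}$.

**(c)** (Convex rule only.) If some $w,w'\in E'$ have $|(w-b)_u^T(w'-b)_y|>4\sigma^2$, call lemma 2.6 at $(w_u,w'_y)$ and then at $(w'_u,w_y)$. Use the half-space described below.

**(d)** End the phase.

After (a), (b) or (c), update $E$ by lemma 2.5 and begin a new pass.

We first explain (c). If (b) does not apply, polarization at midpoints gives

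$$|[\xi,\xi']|\le3\sigma^2\qquad\text{for all }\xi,\xi'\in E'-b. \tag{10}$$

So in (c) we also have $|(w'-b)_u^T(w-b)_y|>\sigma^2$. Both points $\tilde w$ at which the lemma is called thus satisfy $|[\tilde w-b,\tilde w-b]|>2\sigma^2$. The first call moves the state by at most $C_0c_1\sigma^2$ and leaves a residual of at most this size. For small $c_1$ the second call is therefore legitimate.

Let $\psi^1,\psi^2$ be the two resulting cuts. The sum of their values at their respective points exceeds $2\mu(\|\nabla\psi^1\|+\|\nabla\psi^2\|)$. This sum also equals the value of one crossed cut at $w$ plus the value of the other at $w'$. Hence one crossed cut $\psi$ exceeds $\mu\|\nabla\psi\|$ at a point of $E'$. We use the half-space $\{\psi\le\mu\|\nabla\psi\|\}$.

In each of (a)–(c), the half-space contains the $\mu$-neighborhood of $\mathcal K$ and does not contain $E'$. Since $E$ always contains the ball of radius $\mu$ about $w^*$, there are at most $K$ passes.

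The calls in one pass move the state by at most $2C_0^2\eta\sigma^{-2k}\le1/K$. By (6), iterations with $I$ do not increase the distance to any point of $\mathcal K$. By induction over the passes, $\|w-b\|\le2$ on $\mathcal K$, and hence $\|b-b^\circ\|\le3$. When (a) does not apply, the points used in (b) and (c) thus lie within distance $8$ of the state, as lemma 2.6 requires.

The bound on residuals in (i) follows from (6) at $w^*$ and from lemma 2.6(i). The calls raise $\|b-w^*\|^2$ by at most $4$ in total. So (6) allows at most $5/\eta^2+K=O(p(m))$ iterations with $I$. This proves (ii).

Suppose now that (d) is reached. Write $E'-b=\{\zeta+L\tau:\|\tau\|\le1\}$, and let $Z=(\zeta,\ 4mL)$. Then $E-b\subset\{Z\tau:\|\tau\|\le\sqrt2\}$.

Let $\beta(\xi,\xi')=[\xi,\xi']$ for the general rule, and $\beta(\xi,\xi')=\xi_u^T\xi'_y$ for the convex rule. By (10) or the failure of (c), $|\beta|\le4\sigma^2$ on pairs from $E'-b$. Averaging over signs gives the same bound when each argument is $\zeta$ or a vector $L\tau$ with $\|\tau\|\le1$. Thus the form $\beta(Z\,\cdot,Z\,\cdot)$ has norm at most $4\sigma^2(1+16m^2)\le68m^2\sigma^2$.

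Take $\Sigma=ZZ^T$ for the general rule, and the block diagonal part of $ZZ^T$ for the convex rule. In both cases $\|\Sigma^{1/2}S\Sigma^{1/2}\|$ is the norm just bounded, and $\|\Sigma^{-1/2}\xi\|\le2$ on $E-b$. Lemma 2.2(ii) gives a metric $M'$ with

$$\|\xi\|_{M'}\le17m\sigma=1/(2\Lambda)\qquad\text{on }E-b.$$

Since $E$ contains a ball of radius $\mu$, we have $M'\preceq\mu^{-2}I$. This proves (iii). ∎

**Lemma 2.8** *Let $R=1$ and $n\ge1$. Put $D=4^{n+3}$ and $\gamma=4\Lambda^{-2n}$. In $O(n\,p(m))$ iterations one obtains a state $b$ and points $\bar a,\bar b$, all within distance $D$ of $w^*$, such that*

$$\|\bar a-\bar b\|\le3\gamma,\qquad \max\{e_{\mathcal A}(\bar a),\ e_{\mathcal B}(\bar b),\ |Q(b-\bar b)|\}\le6\gamma D .$$

**Proof:** Perform two iterations with $I$. By lemma 2.3, $\|b_2-w^*\|\le1$ and $\|g_2\|\le2$. Let $\Omega$ be the ball of radius $2$ about $b_2$.

Put $R_j=2\Lambda^{-j}$, $\kappa_j=(4\Lambda)^{2j}$ and $M_0=I$. Phase $j$ starts with a metric $M_j$ that is $\kappa_j$-close to $I$ and satisfies $\|w-b\|_{M_j}\le R_j$ on $\mathcal K$. During the phase,

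$$\|w-b\|\le2\sqrt{\kappa_j}\,R_j=4^{j+1}\qquad\text{on }\mathcal K. \tag{11}$$

Obtain $M_{j+1}$ by clipping the resulting metric $M'$ at $\kappa_{j+1}$. By lemma 2.2(iii) and (11),

$$\|w-b\|^2_{M_{j+1}}\le\tfrac14R_{j+1}^2+4\kappa_jR_j^2/\kappa_{j+1}\le R_{j+1}^2\qquad\text{on }\mathcal K,$$

so the next phase can start. Also $M_{j+1}\preceq M'+M_j$, so $M_{j+1}$ is $O(m^4)$-close to $M_j$.

Stop at the first moment when $R_j\|g\|_{M_j}\le\gamma$, even in the middle of a call. This happens in the first pass of phase $n$ at the latest.

To count the failed trials, follow $\log\|g\|_{M_j}$. Iterations with $M_j$ do not increase it. A change of phase raises it by $O(\log 2m)$. A call with $f$ failures changes it by at most $O(\log2m)-\lambda f$. It starts at most $\log2$ and stays above $\log(\gamma/2)$ until we stop. So there are $O(nm^2\log^2(2m))$ failed trials, and $O(n\,p(m))$ iterations in all.

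By (11) and lemma 2.7(i), all $a_t,b_t$ lie within $8\cdot4^n$ of $w^*$. The points of all recorded cuts, including the crossed ones, therefore lie within $D$ of $w^*$.

Let $\psi_0$ be the cut of the final pair $(a,b)$, and let $\psi_1,\psi_2,\dots$ be the recorded cuts. By (8), $-\psi_0\le2\gamma$ on $\mathcal K$. Since $\Omega$ is compact, the minimax theorem gives $\nu_i\ge0$ with

$$-\psi_0-\sum_i\nu_i\psi_i\le3\gamma\qquad\text{on }\Omega .$$

Put $\theta=1/(1+\sum\nu_i)$. Let $\bar a,\bar b,\phi$ be the data of the cut $\bar\psi=\theta(\psi_0+\sum\nu_i\psi_i)$.

We have $\bar\psi(w^*)\le0$, and $\Omega$ contains the unit ball about $w^*$. Hence $\|\bar a-\bar b\|=\|\nabla\bar\psi\|\le3\theta\gamma$. Therefore

$$e_{\mathcal A}(\bar a)+e_{\mathcal B}(\bar b)\le e:=\phi+Q(\bar a)-Q(\bar b)=-\bar\psi\bigl(\tfrac12(\bar a+\bar b)\bigr)\le6\theta\gamma D .$$

Lemma 2.4(i) gives $Q(b-\bar b)\ge-e$. It remains to bound $Q(b-\bar b)$ from above. If $\theta=1$, then $\bar b=b$. Otherwise write $\bar\psi=\theta\psi_0+(1-\theta)\psi'$, where the cut $\psi'$ has points $a',b'$. Expanding $Q(\bar a)$ and $Q(\bar b)$ gives

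$$e\ge(1-\theta)\bigl\{e_{\mathcal A}(a')-\theta Q(a-a')\bigr\}+(1-\theta)\bigl\{e_{\mathcal B}(b')+\theta Q(b-b')\bigr\}\ge\theta(1-\theta)Q(b-b').$$

The last step uses lemma 2.4. Thus $Q(b-\bar b)=(1-\theta)^2Q(b-b')\le e/\theta\le6\gamma D$. ∎

The state may still be far from $\bar b$, and its Euclidean residual may be large. However, $Q$ almost vanishes on $b-\bar b$. This is enough to finish, provided that $\bar a$ and $\bar b$ may move toward the iterates.

**Lemma 2.9** *Let $l\ge0$ be an integer and $0<\omega\le2^{-36l-12}D_0$. Suppose that*

$$\|b-\bar b\|\le D_0,\qquad\|\bar a-\bar b\|\le\omega,\qquad \max\{e_{\mathcal A}(\bar a),\ e_{\mathcal B}(\bar b),\ |Q(b-\bar b)|\}\le\omega^2 .$$

*Then $4000(l+1)$ further iterations give $\|g\|\le2^{-l}D_0$, at a state within $28D_0$ of $\bar b$. For the convex rule the metrics are block diagonal.*

**Proof:** There is a vector $\zeta$ with $Q(\zeta)=0$ and $\|b-\bar b-\zeta\|\le2\omega$. Indeed, if both blocks of $b-\bar b$ have norm at most $\omega$, take $\zeta=0$. Otherwise remove from the shorter block its component along the longer.

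Let $\mathcal L$ be spanned by $\zeta$ for the general rule, and by $(\zeta_u,0)$ and $(0,\zeta_y)$ for the convex rule. In both cases $\mathcal L\perp S\mathcal L$. Let $P$ be the orthogonal projector onto $\mathcal L$.

Put $N_0=4000$ and $\theta=1/N_0$. For $0\le i\le l$ put

$$D_i=2^{-i}D_0,\qquad \rho_i=(30N_0)^i\sqrt{N_0\,\omega D_0},\qquad \kappa_i=(D_i/\rho_i)^2 .$$

The hypothesis on $\omega$ gives $\kappa_i\ge1$ and $\omega\le\theta\rho_i\le\theta D_i$.

Round $i$ consists of $N_0$ iterations with one metric. Its eigenvalue is $1/\kappa_i$ on $\mathcal L$, $\kappa_i$ on $S\mathcal L$, and $1$ on the orthogonal complement of both. Write $\|\cdot\|_i$ for its norm. Between rounds we move $\bar a,\bar b$ so that, at the start of round $i$,

$$\begin{aligned}
&\|P(b-\bar b)\|\le D_i, && \|(I-P)(b-\bar b)\|_i\le\rho_i,\\
&\|P(\bar a-\bar b)\|\le\omega, && \|(I-P)(\bar a-\bar b)\|_i\le\theta\rho_i,\\
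&e_{\mathcal A}(\bar a)\le\theta\rho_i^2, && e_{\mathcal B}(\bar b)\le\theta\rho_i^2 .
\end{aligned}\tag{12}$$

This holds for $i=0$, because $\sqrt{\kappa_0}\,\omega=\theta\rho_0$.

Assume (12), and write $\rho=\rho_i$. Then $\|b-\bar b\|_i^2\le2\rho^2$ and $\|\bar a-\bar b\|_i\le2\theta\rho$. Let $X$ be the largest value of $\|b_t-\bar b\|_i$ in the round, including its start. By (5), $\|g_t\|_i\le2X$. Lemma 2.4(i) gives

$$\psi_{tt}(\bar b)=Q(a_t-\bar a)+[a_t-\bar a,\bar a-\bar b]+Q(\bar a-\bar b)-Q(b_t-\bar b)\le\theta(8\rho^2+6\rho X).$$

Summing (6) shows that both $X^2$ and $\sum_t\|g_t\|_i^2$ are at most $18\rho^2+12\rho X$. Hence $X\le14\rho$. By (7), the last residual of the round satisfies $\|g\|_i\le14\rho/\sqrt{N_0}\le\rho/4$. At the end of the round, therefore,

$$\|g\|\le D_i/4,\qquad\|b-\bar b\|_i\le14\rho,\qquad\|a-\bar a\|_i\le15\rho . \tag{13}$$

For each nonzero spanning vector of $\mathcal L$, let $\alpha$ and $\beta$ be the coordinates of $a-\bar a$ and $b-\bar b$ along it. If $\alpha\beta>0$, let $\ell$ be whichever of them is smaller in absolute value. Otherwise let $\ell=0$. In both cases $|\beta-\ell|\le|\alpha-\beta|$.

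Move $\bar a$ the fraction $\ell/\alpha$ of the way to $a$, and move $\bar b$ the fraction $\ell/\beta$ of the way to $b$. Do not move them if $\ell=0$. For the convex rule, move only the block that carries the spanning vector.

This leaves $P(\bar a-\bar b)$ unchanged and gives $\|P(b-\bar b)\|\le D_i/4+\omega\le D_{i+1}$. By (13) and lemma 2.4(ii), the new points also satisfy

$$\|b-\bar b\|_i\le14\rho,\qquad\|\bar a-\bar b\|_i\le30\rho,\qquad\max\{e_{\mathcal A}(\bar a),e_{\mathcal B}(\bar b)\}\le114\rho^2 .$$

Since $\|(I-P)\xi\|_{i+1}\le\|\xi\|_i$ and $\theta\rho_{i+1}=30\rho$, (12) holds for $i+1$.

For $i=l$, (13) is the required bound on the residual. It also gives $\|b-\bar b\|\le14D_i$ at the end of round $i$, and $\bar b$ then moves by at most this amount. Summing over $i$ gives the bound $28D_0$. ∎

**Proof of theorem 2.1:** Scale $\mathbb R^{2m}$ so that $R=1$. Apply lemma 2.8 with $n=\lceil\frac14\log_2(2/\varepsilon)\rceil$. Then apply lemma 2.9 with

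$$D_0=2D=2^{2n+7},\qquad l=6n+7,\qquad\omega=\sqrt{6\gamma D}.$$

Its hypotheses hold, because $3\gamma\le\omega$ and

$$\omega\le2^{6-499n}\le2^{-214n-257}=2^{-36l-12}D_0 .$$

The final residual is at most $2^{-l}D_0=2^{-4n}\le\varepsilon$. The final state is within $D+28D_0=O(\varepsilon^{-1/2})$ of $w^*$. The number of iterations is $O(n\,p(m))$. ∎

## 3 Two simple examples

The first example shows that the theorem fails for penalties bounded below, as they are in [13]. Take $m=1$, $G_1(x)=x^4/4$, $G_2=0$ and the constraint $x=z$. Start from $z^0=1$ and $y^0=0$. Then

$$y^t=0,\qquad x^t=z^t,\qquad z^{t-1}=z^t+(z^t)^3/H^t .$$

If $H^t\ge L>0$, then $(z^t)^{-2}$ grows by at most $2/L+1/L^2$ per iteration. So $|s^t|=(z^t)^3$ is at least a constant times $t^{-3/2}$, however the penalties are chosen.

The second example shows the role of the skew part. Let $J$ be the rotation of the plane by a right angle. Take $A=B=I$, $d=0$, and

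$$T_1=-(1-\theta)J,\qquad T_2=J,\qquad 0<\theta<1 .$$

Let $F=0$ and fix any spd $H$. A change of variables with determinant one preserves $J$ and makes $H=hI$. In complex notation, each iteration after the first multiplies $z$ by

$$\frac{h^2+1-\theta}{(h-i(1-\theta))(h+i)} .$$

The squared modulus of this number is at least $1-\theta^2$. Thus no fixed symmetric penalty has a rate that is uniform in $\theta$.

With $F=J$ and $H=\theta I$, the two operators become $\theta J$ and $0$. Each iteration after the first then divides $\|z\|$ by $\sqrt2$, for every $\theta$.

## 4 Corollaries

### 4.1 A symmetric variant

The skew part can be removed by enlarging the problem in a way that does not depend on its data. Let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$ have order $2m$. The *padded problem* is (1) together with new variables $x',z'\in\mathbb R^{2m}$, the operators $-Jx'$ and $Jz'$, and the constraint $x'=z'$. The new variables and multipliers start at zero.

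**Corollary 4.1** *Let the assumptions of theorem 2.1 hold. There is a rule with spd penalties and no skew part for the padded problem, under which the original components of the iterates coincide with those of the general rule. These components therefore satisfy the conclusions of the theorem.*

**Proof:** Given $H$ and $F$, let $W=(I,\ F/2)$, so that $WJW^T=-F$. Put

$$\hat H=\begin{pmatrix}H+\tau WW^T&\sqrt{1+\tau^2}\,W\\ \sqrt{1+\tau^2}\,W^T&\tau I\end{pmatrix}.$$

Its Schur complement is $H-WW^T/\tau$, so $\hat H$ is spd for large $\tau$.

In the new coordinates both $\mathcal A$ and $\mathcal B$ are the graph of $J$. Hence the new components of both differences in (4) lie on that graph. Eliminating them from the first condition leaves the graph of

$$H+\tau WW^T-(1+\tau^2)W(\tau I-J)^{-1}W^T=H+F .$$

In the second condition $\tau I+J$ appears instead, which leaves the graph of $F-H$. ∎

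### 4.2 Objective values

**Corollary 4.2** *Let the assumptions of theorem 2.1 hold in the convex case. The iterate given by the theorem has $\|Ax^t+d-Bz^t\|\le\varepsilon$ and*

$$|G_1(x^t)+G_2(z^t)-G_1(x^*)-G_2(z^*)|\le\varepsilon\|y^*\|+O(R^{3/2}\varepsilon^{1/2}).$$

**Proof:** By the saddlepoint property, the difference is at least $-y^{*T}r^t$. By (2) and (3), it is at most $(s^t)^T(Bz^*-v^t)-(q^t)^Tr^t$. Now apply parts (i) and (ii) of the theorem. ∎

### 4.3 A linear rate

The accuracy need not be fixed in advance.

**Corollary 4.3** *Under assumptions 1.1 and 1.2, each of the two rules has a version that does not use $\varepsilon$. For absolute constants $C,c>0$ and all $t\ge1$, it satisfies*

$$\min_{1\le i\le t}\|(r^i,s^i)\|\le CR\,e^{-ct/p(m)} .$$

**Proof:** Apply the theorem repeatedly, each time continuing from the current state. Run $j$ uses $\varepsilon_j=2^{-2^j}R$ and a bound $R_j$. Here $R_0=R$, and part (ii) allows $R_{j+1}=CR_j(R_j/\varepsilon_j)^{1/2}$.

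The numbers $l_j=\log_2(R_j/R)$ satisfy $l_{j+1}\le\frac32l_j+2^{j-1}+O(1)$, so $l_j=O(2^j)$. Run $j$ therefore ends by iteration $O(2^jp(m))$. Before the first run ends, use $\|g_1\|\le2R$. ∎

## 5 Conclusions and future directions

With a varying penalty matrix, the number of ADI iterations needed to meet the residual test can be bounded independently of the operators. It is polynomial in the number of coupling constraints and linear in $\log(R/\varepsilon)$. The result uses only monotonicity, a known bound on the distance to a solution, and exact subproblems.

The rule is not proposed for computation, and we report no experiments. Its constants and exponents are large, and we have not analyzed its arithmetic cost or its sensitivity to errors. Its matrices are dense, so they do not preserve any block structure that a subproblem may have. The theorem guarantees one good iterate, and in corollary 4.3 the residuals may rise between the good iterates.

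Three questions remain open:

- For general monotone operators we need either a skew part or dummy constraints. We do not know whether symmetric penalties on the original problem allow the same dependence on $\varepsilon$.
- The powers of $m$ come from waiting for a small residual before each cut. We do not expect them to be optimal.
- It would be useful to know whether a simple low-rank update can exploit steady drift as lemma 2.6 does.
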